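# An Exact No-Cycling Condition for Fictitious Play in 2×n Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the $2\times n$ games, degenerate or not, in which every *continuous fictitious play* process approaches equilibrium, when initial beliefs are arbitrary and indifferent players may mix. The criterion is an explicit no-cycling condition on the payoffs. It is also sufficient for the discrete process. If no two columns give the column player the same payoffs, it is necessary for the discrete process too, and it says that the equilibria in which both rows are used form convex components. In such games with convex components, and hence in all non-degenerate $2\times n$ games, the distance from the equilibrium set along each process is $O(1/t)$ in continuous time and $O(t^{-1/2})$ in discrete time. Both exponents are optimal.

## 1. Introduction

Two players meet repeatedly in a finite game. Each takes the average past play of the other as a forecast and plays a best response to it. This is the *fictitious play* process of Brown (1951), which can be run in discrete time (*FP*) or in continuous time (*CFP*). A game has the *FP property*, or the *CFP property*, if the beliefs approach the set of equilibria along every process of that kind. Throughout, initial beliefs are arbitrary, and a player with several best responses may use any mixture of them. We ask which $2\times n$ games have these properties, and how fast equilibrium is approached.

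In a $2\times n$ game the best responses depend on two numbers: the frequency $p$ of the first row, and the accumulated payoff advantage $Z$ of the first row over the second. When both rows are used for an infinite total time, these numbers obey three principles of motion:

1. **The run principle:** During a run of the first row, the change in $Z$ is bounded by an explicit integral in $p$, with an error that does not depend on the length of the run.
2. **The barrier principle:** A level at which this integral is sufficiently negative is eventually out of the reach of $p$.
3. **The confinement principle:** Under the no-cycling condition, $p$ either converges or oscillates asymptotically within a single best response interval of the column player.

From these principles, and from a construction of cycles, we obtain the following results.

- A $2\times n$ game has the *CFP* property if and only if it satisfies the no-cycling condition. In that case it also has the *FP* property (Theorem 8.1).
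- Suppose that no two columns give the column player the same payoffs. Then the *FP* and *CFP* properties are equivalent. They hold if and only if the set of equilibria with $0<p<1$ has convex connected components. When they hold, the distance from equilibrium is $O(1/t)$ along every *CFP* process and $O(t^{-1/2})$ along every *FP* process (Theorem 8.2). The constants depend on the process, and the exponents cannot be improved.
- When two columns do give the column player the same payoffs, the equilibrium set no longer determines the *CFP* property, and the approach can be as slow as $1/\log t$ (Examples 3.4 and 7.2).

Earlier theorems on general games of this size assume either a tie-breaking rule or non-degeneracy.[^1] Miyasawa (1961) treated $2\times2$ games under a tie-breaking rule, and Monderer and Sela (1996) showed that some such assumption is needed. Monderer and Sela (1997) proved the *CFP* property for non-degenerate $2\times3$ games (see also Sela (2000)) and conjectured it for non-degenerate $2\times n$ games. Berger (2005) proved the conjecture, in continuous and in discrete time. His theorem is the closest predecessor of ours, and the reduction of the process to the plane is his idea. Liang, Mohammadi and Zhang (2026) extend this geometric analysis to nonlinear evaluations of payoffs, again assuming non-degeneracy in the $2\times n$ case. We replace non-degeneracy by a necessary and sufficient condition. We also show that a tie-breaking rule cannot do this job: in a certain $2\times4$ game, *FP* fails from almost every initial belief without ever meeting a tie (Example 6.2).

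Rates have been studied mainly in zero-sum games. There *CFP* has rate $1/t$ (Harris (1998)). *FP* has rate $t^{-1/2}$ for positive diagonal matrices with lexicographic tie-breaking (Abernethy, Lai and Wibisono (2021)), but no positive exponent works for all zero-sum games (Abernethy, Lazarsfeld and Wibisono (2026)). For non-degenerate $2\times n$ games, Brandt, Fischer and Harrenstein (2013) showed that the initial transient can be exponentially long. We know of no earlier upper bound on the rate for this class.

Our converse results have two limits. The necessity of one part of the condition, (C3) below, is proved with mixed best responses. Also, when two columns give the column player the same payoffs, we do not determine whether the *FP* property always implies the *CFP* property.

[^1]: A game is non-degenerate if no player is indifferent between two pure strategies against a pure strategy of the opponent.

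## 2. Notation

Let $G=(A,B)$ be a $2\times n$ game. A mixed strategy of player 1 is the probability $p\in[0,1]$ of row 1. A mixed strategy of player 2 is a probability vector $q$, and $e_j$ denotes column $j$. Put
$$a_j=A_{1j}-A_{2j},\qquad K=\max_j|a_j|,\qquad g_j(p)=pB_{1j}+(1-p)B_{2j},\qquad W=\max_j g_j .$$
For a real number $z$ we write $z^\pm=\max\{\pm z,0\}$. The *loss* of a pure strategy is the amount by which its payoff falls short of the best response payoff. It is $(a\cdot q)^-$ for row 1, $(a\cdot q)^+$ for row 2, and $W(p)-g_j(p)$ for column $j$.

Let $BR(p)$ be the set of columns with zero loss at $p$. Let $E$ be the set of equilibria, and $E^\circ$ the set of equilibria with $0<p<1$. For $0<p<1$, we have $(p,q)\in E$ if and only if $\operatorname{supp}q\subseteq BR(p)$ and $a\cdot q=0$.

The function $W$ is convex and piecewise affine. A *kink* is a point of $(0,1)$ at which its slope changes. The kinks divide $(0,1)$ into open intervals, called *pieces*. On a piece $I$ the set $BR(p)$ is constant, and we denote it by $BR(I)$. All its columns have the same function $g_j$. The set $J_j=\{p:j\in BR(p)\}$ is either empty, $\{0\}$, $\{1\}$, a single kink, or the closure of a piece. Define the step functions
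$$\overline\varphi(p)=\max_{j\in BR(p)}a_j,\qquad \underline\varphi(p)=\min_{j\in BR(p)}a_j .$$
A piece is *neutral* if $\underline\varphi\le0\le\overline\varphi$ on it. The game is *regular* if $\overline\varphi=\underline\varphi$ on every piece. In particular, $G$ is regular whenever the columns of $B$ are distinct.

Exchanging the two rows replaces $p$ by $1-p$ and $a$ by $-a$. We call this operation *reflection*.

## 3. The No-Cycling Condition

Put
$$F(x,y)=\int_x^y\frac{\overline\varphi(u)}{(1-u)^2}\,du,\qquad \tilde F(x,y)=-\int_x^y\frac{\underline\varphi(u)}{u^2}\,du .$$
Reflection exchanges the roles of $F$ and $\tilde F$. An interval $[\alpha,\beta]$ with $0<\alpha<\beta<1$ is a *cycling interval* if
$$F(\alpha,x)\ge0\quad\text{and}\quad\tilde F(x,\beta)\ge0\qquad\text{for all }x\in[\alpha,\beta].\tag{3.1}$$
Both functions of $x$ are monotone on each piece, so (3.1) needs to be checked only at $\alpha$, at $\beta$, and at the kinks between them.

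The game satisfies the *no-cycling condition* if the following three statements hold.

**(C1)** There is no piece on which $\underline\varphi<0<\overline\varphi$.

**(C2)** No cycling interval has a kink in its interior.

**(C3)** If a kink $\kappa$ is an endpoint of a neutral piece $I$, then $\operatorname{supp}q\subseteq BR(I)$ for every equilibrium $(\kappa,q)$.

Each statement is invariant under reflection.

**Lemma 3.1:** *If $[\alpha,\beta]$ is a cycling interval, then for every $x\in[\alpha,\beta]$,*
$$\int_\alpha^x\frac{\overline\varphi(u)}{u^2}\,du\ge0\qquad\text{and}\qquad\int_x^\beta\frac{\underline\varphi(u)}{(1-u)^2}\,du\le0 .$$
*If the first integral vanishes for $x=\beta$, then $\overline\varphi=0$ almost everywhere on $[\alpha,\beta]$.*

**Proof:** The function $w(u)=(1-u)^2/u^2$ is positive and has a negative derivative. By integration by parts, the first integral equals
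$$w(x)F(\alpha,x)+\int_\alpha^x|w'(u)|\,F(\alpha,u)\,du .$$
This is non-negative, and it vanishes for $x=\beta$ only if $F(\alpha,\cdot)\equiv0$ on $[\alpha,\beta]$. The second inequality follows by reflection. ■

For regular games the condition can be read off the equilibrium set.

**Lemma 3.2:** *In a regular game the following are equivalent: the no-cycling condition; (C3); every connected component of $E^\circ$ is convex. Every non-degenerate game is regular and satisfies the no-cycling condition.*

**Proof:** Regularity gives (C1). Assume (C3). Then two neutral pieces are never adjacent. On a cycling interval, regularity gives $\int_\alpha^\beta\overline\varphi\,u^{-2}du=-\tilde F(\alpha,\beta)\le0$. By Lemma 3.1, every piece that meets $(\alpha,\beta)$ is neutral. Hence (C2) holds, which proves the first equivalence.

Still assuming (C3), $E^\circ$ is the disjoint union of the sets
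$$(\bar I\cap(0,1))\times\{q:\operatorname{supp}q\subseteq BR(I)\},\qquad I\text{ neutral},$$
and of the sets $E^\circ\cap\{p=\kappa\}$ for the remaining kinks $\kappa$. These finitely many sets are convex and closed in $E^\circ$, so the non-empty ones are its components.

If (C3) fails for $\kappa$, $I$ and $q$, take $x\in I$ and $j\in BR(I)$. The points $(x,e_j)$ and $(\kappa,q)$ are joined in $E^\circ$ through $(\kappa,e_j)$, but their midpoint is not an equilibrium.

Finally, in a non-degenerate game the columns of $B$ are distinct and every $a_j$ is non-zero. So the game is regular and has no neutral piece. ■

The next lemma describes a no-cycling game near a kink.

**Lemma 3.3:** *Let $G$ satisfy the no-cycling condition, and let $\kappa$ be a kink.*

*(a) If $\kappa$ is an endpoint of a neutral piece $I$, then $a_j\ne0$ for $j\in BR(\kappa)\setminus BR(I)$. Moreover, the numbers $a_j$, $j\in BR(\kappa)$, are all non-negative or all non-positive.*

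*(b) If $\underline\varphi>0$ on the piece to the left of $\kappa$ and $\overline\varphi<0$ on the piece to its right, then $\overline\varphi=\underline\varphi$ on both pieces.*

**Proof:** (a) If $j\in BR(\kappa)$ and $a_j=0$, then $(\kappa,e_j)\in E$, so $j\in BR(I)$. If $j,k\in BR(\kappa)$ and $a_j>0>a_k$, then some mixture of $j$ and $k$ forms an equilibrium with $\kappa$. By (C3) both columns belong to $BR(I)$, contrary to (C1).

(b) Let $\underline b_1\le\overline b_1$ be the extreme values of $|a_j|$ among the best responses on the left piece, and $\underline b_2\le\overline b_2$ those on the right piece. If one of these inequalities is strict, choose $\eta$ with $\underline b_1/\overline b_2<\eta<\overline b_1/\underline b_2$. For $\alpha=\kappa-\varepsilon$ and $\beta=\kappa+\eta\varepsilon$,
$$F(\alpha,\beta)=\frac{\varepsilon(\overline b_1-\eta\underline b_2)}{(1-\kappa)^2}+O(\varepsilon^2),\qquad \tilde F(\alpha,\beta)=\frac{\varepsilon(\eta\overline b_2-\underline b_1)}{\kappa^2}+O(\varepsilon^2).$$
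Both are positive for small $\varepsilon>0$, and so are $F(\alpha,\kappa)$ and $\tilde F(\kappa,\beta)$. Thus $[\alpha,\beta]$ is a cycling interval, contrary to (C2). ■

Without regularity, the equilibrium set does not determine whether the condition holds.

**Example 3.4:** For $\Lambda\ge1$ let
$$G_\Lambda=\begin{bmatrix}(\Lambda,-2)&(1,-2)&(0,0)&(-1,1)\\(0,1)&(0,1)&(0,0)&(0,-2)\end{bmatrix}.$$
The kinks are $1/3$ and $2/3$, and the best responses on the three pieces are $\{1,2\}$, $\{3\}$ and $\{4\}$. For every $\Lambda$ we have $E=[1/3,2/3]\times\{e_3\}$, and (C1) and (C3) hold.

If $(\alpha,\beta)$ contains exactly one kink, then $F(\alpha,\beta)<0$ or $\tilde F(\alpha,\beta)<0$. If it contains both, write $\alpha/(1-\alpha)=\frac12-\varepsilon$ and $\beta/(1-\beta)=2+\eta$, with $\varepsilon,\eta>0$. Then
$$F(\alpha,\beta)=\Lambda\varepsilon-\eta,\qquad\tilde F(\alpha,\beta)=\frac{\eta}{4+2\eta}-\frac{4\varepsilon}{1-2\varepsilon},\tag{3.2}$$
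and $[\alpha,\beta]$ is cycling exactly when both numbers are non-negative. This requires $16\varepsilon<\eta\le\Lambda\varepsilon$. Conversely, if $\Lambda>16$, it holds for $\eta=\Lambda\varepsilon$ and small $\varepsilon$. So $G_\Lambda$ satisfies the no-cycling condition if and only if $\Lambda\le16$.

## 4. Fictitious Play Processes

A *process* consists of an initial time $t_0>0$, initial beliefs $(p(t_0),q(t_0))$, and measurable mixed actions $\sigma_1(t),\sigma_2(t)$ for $t\ge t_0$. The beliefs at time $t$ are given by
$$tp(t)=t_0p(t_0)+\int_{t_0}^t\sigma_1(s)\,ds,\qquad tq(t)=t_0q(t_0)+\int_{t_0}^t\sigma_2(s)\,ds .$$
It is a *CFP process* if for almost every $t$ the actions are best responses to the beliefs at $t$. It is an *FP process* if on each period $[t_0+k,t_0+k+1)$ the actions are constant and are best responses to the beliefs at $t_0+k$.[^2] Let $d(t)$ be the distance of $(p(t),q(t))$ from $E$. The process *approaches equilibrium* if $d(t)\to0$.

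[^2]: The processes of Monderer and Sela (1997), whose actions are pure and piecewise constant, are special cases. All our convergence results apply to them.

We treat the two kinds together. A pure strategy is *used* at $t$ if the action at $t$ gives it positive probability. For $h\ge0$, a process is an *$h$-process* if, for almost every $t$, each strategy used at $t$ has loss at most $h/t$ against the current beliefs.

The $0$-processes are the *CFP* processes. The loss of a strategy multiplied by $t$ is a maximum of differences of accumulated payoffs, so it is Lipschitz in $t$, with a constant that depends only on $G$. Hence every *FP* process is an $h$-process, with $h$ equal to this constant.

Fix an $h$-process. Statements about derivatives and actions are meant almost everywhere, and *late* means after some time that may depend on the process. Put
$$U=tp,\qquad D=t(1-p),\qquad Z=t\,a\cdot q,\qquad X_x=t(p-x)\quad(0<x<1).$$
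The functions $U$ and $D$ are non-decreasing. We have $Z'=a\cdot\sigma_2$, so $|Z'|\le K$, and $-x\le X_x'\le1-x$. The choices of player 1 give
$$Z>h\ \Rightarrow\ D'=0,\ X_x'=1-x;\qquad\quad Z<-h\ \Rightarrow\ U'=0,\ X_x'=-x.\tag{4.1}$$

A column with $J_j=\emptyset$ is not used at late times. Since $W-g_j$ is piecewise affine, there is $\lambda>0$, depending only on $G$, such that $\operatorname{dist}(p,J_j)\le\lambda(W(p)-g_j(p))$ for all the other columns. Put $\ell=\lambda h$. Then
$$\text{if }J_j\neq\emptyset\text{ and column }j\text{ is used at }t,\text{ then }\ t\operatorname{dist}(p(t),J_j)\le\ell.\tag{4.2}$$

The process is *recurrent* if $U\to\infty$ and $D\to\infty$. In a recurrent process, (4.2) shows that columns with $J_j=\{0\}$ or $J_j=\{1\}$ are not used at late times. Consequently a recurrent process has the following two properties.

**(R1)** There are arbitrarily late times with $Z\le h$, and arbitrarily late times with $Z\ge-h$.

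**(R2)** At a late time at which $|X_\kappa|>\ell$ for every kink $\kappa$, the belief $p$ lies in a piece $I$, and only columns of $BR(I)$ are used.

To estimate $d(t)$ we use the error bound of Hoffman (1952): if a finite system of linear inequalities is solvable, then the distance of any point from the solution set is at most a constant times its largest violation of the inequalities. It has the following standard consequence.

**Lemma 4.1:** *There is a constant $C$, depending only on $G$, such that if at $(p,q)$ every pure strategy has probability at most $\varepsilon$ or loss at most $\varepsilon$, then $\operatorname{dist}((p,q),E)\le C\varepsilon$.*

**Proof:** For a set $S$ of pure strategies of the two players, let $P_S$ be the set of mixed profiles at which the strategies in $S$ have zero loss and the others have zero probability. Then $P_S\subseteq E$, and $P_S$ is defined by linear inequalities. If $S$ is the set of strategies with loss at most $\varepsilon$, then $(p,q)$ violates these inequalities by at most $\varepsilon$.

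If $P_S\ne\emptyset$, apply Hoffman's bound. If $P_S=\emptyset$, compactness bounds $\varepsilon$ below by a positive constant, and the claim holds because the distance is bounded. There are finitely many sets $S$. ■

## 5. The Three Principles of Motion

In this section we consider a recurrent $h$-process in an arbitrary $2\times n$ game.

**1. The Run Principle:** *There is a constant $C_0$ such that, if $s<t$ are late and $Z>h$ on $(s,t)$, then*
$$Z(t)-Z(s)\le D(s)\,F(p(s),p(t))+C_0 .$$

**Proof:** On $[s,t]$ the function $D$ is constant, and the time equals $D/(1-p)$. A change of variable gives
$$\int_s^t\overline\varphi(p(r))\,dr=D(s)F(p(s),p(t)).$$
By (R2), $Z'\le\overline\varphi(p)$ unless $|X_\kappa|\le\ell$ for some kink $\kappa$. By (4.1), for each $\kappa$ this exception lasts at most $2\ell/(1-\kappa)$ units of time. Since always $Z'-\overline\varphi(p)\le2K$, we may take $C_0=\sum_\kappa4K\ell/(1-\kappa)$. ■

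**2. The Barrier Principle:** *Let $0<x<1$. Suppose that $\overline\varphi<0$ just to the left of $x$, and that $\liminf p(t)<x$. Suppose also that for every $\delta>0$,*
$$tF(p(t),x)\to-\infty\quad\text{as }t\to\infty\text{ along the times with }p(t)\le x-\delta.\tag{5.1}$$
*Then $t(x-p(t))\to\infty$.*

**Proof:** Write $X=X_x$. Choose $\delta>0$ such that $\liminf p<x-\delta$ and $[x-2\delta,x)$ lies in one piece. Let $\overline\varphi=-c<0$ on this piece.

Suppose that, for some $L>\ell$, we have $X\ge-L$ at arbitrarily late times. Start from a late time at which $p<x-\delta$. Let $t_2$ be the first later time with $X=-L$, and let $t_1$ be the last time before $t_2$ with $p=x-\delta$. On $[t_1,t_2]$ we have $p\ge x-\delta$ and $X\le-L$, so $Z'\le-c$ by (R2). Since $X$ reaches $-L$ from below, (4.1) gives $Z(t_2)\ge-h$.

Put $t_3=t_2-2h/c$. As $t_2-t_1\ge\delta t_1-L$, we have $t_3>t_1$ when $t_1$ is late. Then $Z>h$ on $[t_1,t_3)$ and $Z(t_3)\ge h$. Let $s$ be the last time before $t_1$ with $Z(s)=h$. By (R1), $s$ exists and tends to infinity with $t_1$. Since $p$ increases on $[s,t_3]$, we have $p(s)\le x-\delta$. The run principle gives
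$$0\le D(s)F(p(s),x)-D(s)F(p(t_3),x)+C_0 .$$
Now $D(s)\le t_3$ and $t_3(x-p(t_3))=-X(t_3)\le L+2h/c$. Hence
$$-D(s)F(p(t_3),x)\le\frac{cL+2h}{(1-x)^2}.$$
So $D(s)F(p(s),x)$ is bounded below. Since $D(s)\ge(1-x)s$, this contradicts (5.1). ■

By reflection, the principle also holds in the following form. Suppose that $\underline\varphi>0$ just to the right of $x$, that $\limsup p>x$, and that for every $\delta>0$ we have $t\tilde F(x,p(t))\to-\infty$ along the times with $p(t)\ge x+\delta$. Then $t(p(t)-x)\to\infty$.

**3. The Confinement Principle:** *Assume (C2). If $\alpha=\liminf p(t)$ is smaller than $\beta=\limsup p(t)$, then $(\alpha,\beta)$ is contained in a neutral piece.*

**Proof:** We first show that
$$F(\alpha,x)\ge0\quad\text{and}\quad\tilde F(x,\beta)\ge0\qquad\text{for }\alpha<x<\beta.\tag{5.2}$$
Suppose that $F(\alpha,y)<0$ for some $y\in(\alpha,\beta)$. Let $x$ be the smallest minimizer of $F(\alpha,\cdot)$ on $[\alpha,y]$. Then $x>\alpha$, and $F(u,x)<0$ for every $u\in[\alpha,x)$. In particular $\overline\varphi<0$ just to the left of $x$. For small $\delta$, the function $F(\cdot,x)$ is bounded above by a negative constant on a neighborhood of $[\alpha,x-\delta]$, so (5.1) holds. The barrier principle gives $\beta\le x$, a contradiction. The second inequality follows by reflection.

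If $(\alpha,\beta)$ contains no kink, (5.2) shows that its piece is neutral. So suppose that it contains a kink. We contradict (C2) by finding a cycling interval $[\alpha',\beta']$ with the same interior kinks. By (5.2), the only difficulty is that $\alpha$ may be $0$ and $\beta$ may be $1$.

If $\alpha>0$, put $\alpha'=\alpha$. If $\alpha=0$, let $(0,\kappa_1)$ be the first piece, and look for $\alpha'\in(0,\kappa_1)$ with $F(\alpha',\cdot)\ge0$ on $[\alpha',\beta)$. By (5.2), the value $c$ of $\overline\varphi$ on the first piece is non-negative. There are three possibilities.

(i) $c=0$. Then every $\alpha'\in(0,\kappa_1)$ works.

(ii) $c>0$, and $F(0,\cdot)$ has no zero in $(0,\beta]\cap(0,1)$. Then $F(0,\cdot)$ is bounded away from zero on $[\kappa_1,\beta)$. This is clear if $\beta<1$. If $\beta=1$, it holds because $F(0,\cdot)$ is non-decreasing on the last piece, as otherwise it would tend to $-\infty$. Hence every small $\alpha'$ works.

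(iii) $c>0$, and $F(0,\cdot)$ has a smallest zero $x_0$ in $(0,\beta]\cap(0,1)$.

Treat $\beta$ in the reflected way. If neither (iii) nor its reflection occurs, we obtain the required interval. By reflection, it remains to treat (iii).

In case (iii), $\overline\varphi<0$ just to the left of $x_0$. For each $\delta>0$ there is $c_\delta>0$ with $F(0,u)\ge c_\delta u$ on $[0,x_0-\delta]$. Therefore, when $p\le x_0-\delta$,
$$tF(p,x_0)=-tF(0,p)\le-c_\delta U\to-\infty .$$
The barrier principle gives
$$\beta=x_0<1\qquad\text{and}\qquad t(\beta-p(t))\to\infty.\tag{5.3}$$

Let $\kappa_2$ be the last kink below $\beta$. On $(\kappa_2,\beta)$ we have $\underline\varphi<0$, and so $\tilde F(\cdot,\beta)>0$ there. Suppose that $\tilde F(\cdot,\beta)$ has a zero in $(0,\beta)$, and let $x_1$ be the largest one. Then $\underline\varphi>0$ just to the right of $x_1$. For each $\delta>0$ there is $c'_\delta>0$ such that
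$$\tilde F(x_1,u)=-\tilde F(u,\beta)\le-c'_\delta(\beta-u)\qquad\text{for }x_1+\delta\le u\le\beta .$$
By (5.3), the reflected barrier principle applies at $x_1$. It gives $\alpha\ge x_1$, contrary to $\alpha=0$.

Thus $\tilde F(\cdot,\beta)>0$ on $(0,\beta)$. On the first piece this function is non-increasing, since otherwise it would tend to $-\infty$ at $0$. So it is bounded away from zero on $(0,\kappa_2]$. For $\beta'$ slightly below $\beta$, it follows that $\tilde F(\cdot,\beta')\ge0$ on $(0,\beta']$. Since $F(0,\cdot)>0$ on $(0,\beta']$, we can now choose $\alpha'$ as in (ii). The interval $[\alpha',\beta']$ contradicts (C2). ■

## 6. Cycling Games

**Proposition 6.1:** *A game that violates the no-cycling condition does not have the CFP property. A game that violates (C3) does not have the FP property either.*

**Proof:** We first construct a *CFP* process that sweeps a given cycling interval $[\alpha,\beta]$ for ever. By (3.1), some $a_j$ is non-negative and some $a_j$ is non-positive, so we can start with $p=\alpha$ and $Z=0$. By (3.1), Lemma 3.1 and continuity, there is $\xi\in[\alpha,\beta]$ with
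$$F(\alpha,\xi)+\int_\xi^\beta\frac{\underline\varphi(u)}{(1-u)^2}\,du=0 .$$
Let player 1 use row 1 until $p=\beta$. Let player 2 use a best response with $a_j=\overline\varphi(p)$ while $p<\xi$, and one with $a_j=\underline\varphi(p)$ afterwards. Then $D$ is constant, and
$$\frac ZD=F(\alpha,p)\quad\text{for }p\le\xi,\qquad\quad\frac ZD=-\int_p^\beta\frac{\underline\varphi(u)}{(1-u)^2}\,du\quad\text{for }p\ge\xi .$$
Both expressions are non-negative, so row 1 is a best response throughout. We arrive at $p=\beta$ with $Z=0$. The reflected construction returns to $p=\alpha$, $Z=0$, using row 2. Each round multiplies the time by the same factor, greater than one, so repetition defines a *CFP* process.

Suppose that (C1) fails on a piece. Any interval $[\alpha,\beta]$ inside this piece is cycling, and $\xi>\alpha$. Whenever $p$ rises through $\xi$, we have $a\cdot q=(1-\xi)F(\alpha,\xi)>0$. No limit point of these beliefs is an equilibrium.

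Suppose that (C2) fails, with a kink $\kappa$ inside a cycling interval $[\alpha,\beta]$. During a descent $U$ is constant and $t=U/p$. The columns used while $p>\kappa$ are not in $BR(\alpha)$. When $p$ returns to $\alpha$, their total probability under $q$ is at least $\alpha(1/\kappa-1/\beta)>0$. Again no limit point of these beliefs is an equilibrium.

Finally, suppose that (C3) fails for $\kappa$, $I$ and an equilibrium $(\kappa,y)$. Choose $x\in I$, and a mixture $y_0$ of columns in $BR(I)$ with $a\cdot y_0=0$. Start at $t_0=1$ from $(\kappa,y_0)$, and repeat three steps:

1. The players use $(\kappa,y)$ until the time has doubled.
2. Player 2 uses $y_0$, while player 1 uses the row that moves $p$ to $x$.
3. Player 2 uses $y_0$, while player 1 uses the other row until $p=\kappa$.

Since $Z\equiv0$, all these actions are best responses. In discrete time, player 1 mixes in the last period of steps 2 and 3, so as to reach the target exactly. Step 2 multiplies the time by a bounded factor. So at its end $p=x$, and the probability of the columns outside $BR(x)$ is bounded away from zero. ■

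The failure of the *FP* property need not be caused by the resolution of ties.

**Example 6.2:** Let
$$G=\begin{bmatrix}(1,-4)&(0,-1)&(0,1)&(-1,2)\\(0,2)&(0,1)&(0,-1)&(0,-4)\end{bmatrix}.$$
The kinks are $1/4$, $1/2$ and $3/4$, and column $j$ is the best response on the $j$-th piece. Start *FP* at $t_0=1$ with $p(1)$ irrational and $Z(1)\notin\mathbb Z$. By induction, at all integer times $U$ is irrational and $Z\notin\mathbb Z$, so best responses are always unique.

If $Z$ stayed positive, $p$ would tend to $1$ and column 4 would make $Z$ negative. Similarly, $Z$ cannot stay negative. Moreover, $Z$ rises only in periods that begin with $p<1/4$, and falls only in periods that begin with $p>3/4$. Hence there are infinitely many runs of row 1 that lead from $p<1/4$ to $p>3/4$.

In such a run $D$ is constant and $t=D/(1-p)$. So column 2 is played for $2D/3+O(1)$ periods, and $p$ reaches $3/4$ at time $4D$. At that time $q_2\ge1/6-o(1)$, although $2\notin BR(3/4)$. The process does not approach equilibrium.

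## 7. Slow Processes

The first example is well known. It shows that the exponents in Section 8 are optimal even for non-degenerate $2\times2$ games.

**Example 7.1:** Let $A$ be the $2\times2$ identity matrix and $B=-A$. Put $Y=U-D$ and $H=|Y|+|Z|$. Then $d(t)$ is of the exact order of $H(t)/t$. A *CFP* process that starts away from the equilibrium satisfies $Y'=\operatorname{sign}Z$ and $Z'=-\operatorname{sign}Y$, so $H$ is a positive constant.

Start *FP* at $t_0=1$ with $Y=Z=1/2$. At integer times both numbers lie in $\frac12+\mathbb Z$. In each period one of $|Y|,|Z|$ rises by one. The other falls by one, unless it equals $1/2$, in which case its variable changes sign and $H$ rises by one. The two exchange roles only at such a change of sign. Thus $H$ keeps the value $k$ at no more than $k$ integer times, and $H(t)\ge\sqrt t$ for integer $t$.

The second example shows that without regularity there need not be any polynomial rate.

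**Example 7.2:** The game $G_{16}$ of Example 3.4 satisfies the no-cycling condition. Start *CFP* with $Z=0$ and $p=\alpha_0\in(0,1/3)$. On the first piece, let player 2 use column 1 while $p$ rises and column 2 while $p$ falls.

As in Section 6, the turning points $\alpha_0,\beta_0,\alpha_1,\dots$ of $p$ satisfy $F(\alpha_k,\beta_k)=0=\tilde F(\alpha_{k+1},\beta_k)$. In the coordinates of (3.2), this reads
$$\eta_k=16\varepsilon_k,\qquad\frac1{\varepsilon_{k+1}}=\frac1{\varepsilon_k}+10 .$$
So $1/3-\alpha_k$ is of order $1/k$. Each round multiplies the time by more than $4$. At the time $t_k$ of the turn at $\alpha_k$, we therefore have $d(t_k)\ge c/\log t_k$, for some $c>0$ and all large $k$.

## 8. 2×n Games

**Theorem 8.1:** *For every $2\times n$ game the following are equivalent.*

1. *The game satisfies the no-cycling condition.*
2. *The game has the CFP property.*
3. *For every $h\ge0$, every $h$-process approaches equilibrium.*

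*In particular, every $2\times n$ game with the CFP property has the FP property.*

**Theorem 8.2:** *For a regular $2\times n$ game, the FP property and the CFP property are each equivalent to the convexity of all the connected components of $E^\circ$. If the components are convex, then $d(t)=O(1/t)$ along every CFP process, and $d(t)=O(t^{-1/2})$ along every $h$-process, including every FP process.[^3] In particular, these rates hold in every non-degenerate $2\times n$ game.*

[^3]: The constants must depend on the process. In a coordination game, a process can rest at the mixed equilibrium for an arbitrarily long time and then move towards a pure one.

**Proof of Theorems 8.1 and 8.2:** Let $G$ satisfy the no-cycling condition, and fix an $h$-process. By Lemma 3.2 and Proposition 6.1, it suffices to show that $d(t)\to0$, and that in a regular game
$$t\,d(t)=O\big(1+\sqrt{ht}\,\big).\tag{8.1}$$

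We begin with an estimate. For a piece $I$ put
$$\tau_I(t)=t\sum_{j\notin BR(I)}q_j(t),$$
and let $m(t)$ be $t$ times the common loss of the columns in $BR(I)$. These columns are not used while $m>h$. So an interval that ends at $t$, and on which $m>h$, has length at most $\tau_I(t)$. Since $m$ is Lipschitz, $m(t)=O(1+\tau_I(t))$. The rows have loss at most $|Z|/t$, and the other columns have probability at most $\tau_I/t$. By Lemma 4.1,
$$t\,d(t)=O\big(1+|Z(t)|+\tau_I(t)\big).\tag{8.2}$$

Let $\alpha=\liminf p$ and $\beta=\limsup p$. Let $S$ be the set of columns $j$ such that $J_j$ meets $[\alpha,\beta]$ and also meets $(0,1)$. A recurrent process uses only columns of $S$ at late times. We divide the processes into four classes.

**Class 1:** The process is not recurrent.

**Class 2:** It is recurrent, the numbers $a_j$, $j\in S$, are all non-negative or all non-positive, and for some piece $I$ we have $a_j\ne0$ for all $j\in S\setminus BR(I)$.

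**Class 3:** It is recurrent, $p$ converges to a kink, and neither adjacent piece is neutral.

**Class 4:** It is recurrent, $\alpha$ and $\beta$ are kinks, and $I=(\alpha,\beta)$ is a piece with $a_j=0$ on $BR(I)$. The numbers $a_j$ are positive on one of the sets $BR(\alpha)\setminus BR(I)$, $BR(\beta)\setminus BR(I)$, and negative on the other.

Every recurrent process belongs to one of the last three classes. If $\alpha=\beta$ is not a kink, then $S=BR(I)$ for a piece $I$, and (C1) gives Class 2. If $\alpha=\beta$ is a kink, then $S=BR(\alpha)$, and Lemma 3.3(a) gives Class 2 unless we are in Class 3. If $\alpha<\beta$, the confinement principle places $(\alpha,\beta)$ in a neutral piece $I$. Then $S$ is the union of $BR(I)$ and the sets $BR(\kappa)$ for the kinks $\kappa\in\{\alpha,\beta\}$, and Lemma 3.3(a) gives Class 2 or Class 4.

### Classes 1–2

In Class 1 we may assume, by reflection, that $U$ is bounded. Then row 1 has probability $O(1/t)$. By (4.1) the total time with $Z>h$ is finite, so $Z$ is bounded above, and row 2 has loss $O(1/t)$. The columns in $BR(0)$ have loss $O(1/t)$. The other columns are not used at late times, so they have probability $O(1/t)$. Lemma 4.1 gives $d(t)=O(1/t)$.

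In Class 2, $Z$ is eventually monotone, and hence bounded by (R1). There is $c>0$ with $|Z'|\ge c\,\tau_I'$ at late times, so $\tau_I$ is bounded too. By (8.2), $d(t)=O(1/t)$.

### Class 3

Let $p\to\kappa$. Write $X=X_\kappa$ and $v=\min\{\kappa,1-\kappa\}$, and consider late times only. The columns outside $BR(\kappa)$ have probability $O(1/t)$, and those in $BR(\kappa)$ have loss $O(|X|/t)$. By Lemma 4.1,
$$t\,d(t)=O\big(1+|X(t)|+|Z(t)|\big).\tag{8.3}$$
On each of the two pieces adjacent to $\kappa$, the numbers $a_j$ of the best responses have one strict sign. We distinguish cases by the pair of signs (left, right), and use (R2) whenever $|X|>\ell$.

**Signs $(+,+)$.** There is $c>0$ with $Z'\ge c$ whenever $|X|>\ell$. On an interval with $|Z|>h$, the function $X$ is monotone with speed at least $v$. So on such an interval $Z$ can fall by at most $2K\ell/v$. It follows that $Z$ is bounded below. It also follows that $Z\le h+2K\ell/v$, since otherwise $Z$ would exceed $h$ for ever, contrary to (R1). As $Z$ is bounded, the intervals with $|X|>\ell$ have bounded length, so $X$ is bounded. The case $(-,-)$ follows by reflection.

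**Signs $(-,+)$.** In the region $\{X>\ell,\ Z>h\}$ both $X$ and $Z$ increase. The process could not leave this region, so by (R1) it is never in it. On an interval with $X>\ell$ we thus have $Z\le h$ and $Z'\ge c$, for some fixed $c>0$. Hence $Z\ge-h$ for at most $2h/c$ units of time in this interval, and only then can $X$ increase. So $X$ is bounded above, and by reflection it is bounded below. The intervals with $|Z|>h$ then have bounded length, so $Z$ is bounded.

In these cases (8.3) gives $d(t)=O(1/t)$.

**Signs $(+,-)$.** By Lemma 3.3(b), there are $b_1,b_2>0$ such that $Z'=b_1$ when $X<-\ell$, and $Z'=-b_2$ when $X>\ell$. Define[^4]
$$H=(1-\kappa)Z^++\kappa Z^-+b_1X^-+b_2X^+ .$$
This function is Lipschitz in $t$, and lies between two positive multiples of $|X|+|Z|$. When $|X|>\ell$ and $|Z|>h$, (4.1) gives $H'=0$ in each of the four quadrants.

[^4]: $H$ is the accumulated duality gap of a $2\times2$ zero-sum game. Its constancy in continuous time is the classical argument for zero-sum games; see Hofbauer (1994) and Harris (1998). Obtaining a square root by comparing the gain in one revolution with its duration is an idea used by Bailey and Piliouras (2019) and by Abernethy, Lai and Wibisono (2021).

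We claim that there are $\gamma,M>0$, depending only on $G$, such that whenever $H(s)>0$ and $H(s)\ge Mh$,
$$H(t)\le H(s)+Mh\qquad\text{for }s\le t\le s+\gamma H(s).\tag{8.4}$$
Indeed, one of $|X(s)|,|Z(s)|$ is at least $c_1H(s)$, where $c_1>0$ depends only on $G$. For small $\gamma$ it remains at least $c_1H(s)/2$ throughout the interval. For large $M$ this number exceeds both $h$ and $\ell=\lambda h$.

If the variable in question is $Z$, then $X$ is monotone with speed at least $v$, and $|X|\le\ell$ for at most $2\ell/v$ units of time. If it is $X$, then $Z$ is monotone, and $|Z|\le h$ for at most $2h/\min\{b_1,b_2\}$ units of time. At all other times $H'=0$. Enlarging $M$ if necessary, we obtain (8.4).

If $h=0$, (8.4) says that $H$ cannot increase from a positive value, so $H$ is bounded.

If $h>0$, fix a late time $T$, and let $t>T$ satisfy $H(t)>Mh$. Let $s_0\in[T,t]$ be the earliest time such that $H\ge Mh$ on $[s_0,t]$. Then $H(s_0)\le\max\{H(T),Mh\}$. As long as $s_k\le t$, put $s_{k+1}=s_k+\gamma H(s_k)$. Each step has length at least $\gamma Mh$, and (8.4) gives
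$$H(s_{k+1})^2-H(s_k)^2\le3Mh\,H(s_k)=\frac{3Mh}{\gamma}\,(s_{k+1}-s_k).$$
Sum up to the last $s_k\le t$, and apply (8.4) once more. This yields $H(t)=O(1+\sqrt{ht})$, and (8.1) follows from (8.3).

### Class 4

Fix levels $\alpha<m_1<m_2<\beta$ and a late time $s_0$ with $p(s_0)=m_1$. For $k\ge1$, let $s_k$ be the first time after $s_{k-1}$ at which $p=m_2$ if $k$ is odd, or $p=m_1$ if $k$ is even. Since $|p'|\le1/t$,
$$s_{k+1}\ge e^{m_2-m_1}s_k.\tag{8.5}$$
Put $Z_k=Z(s_k)$. The level $m_2$ is reached from below and $m_1$ from above. By (4.1), $Z_k\ge-h$ for odd $k$, and $Z_k\le h$ for even $k\geq2$.

Call $[s_k,s_{k+1}]$ a *right visit* if $k$ is odd, and a *left visit* if $k$ is even. During a right visit $p\ge m_1$, so only columns of $BR(\beta)$ are used. During a left visit only columns of $BR(\alpha)$ are used. Thus $Z$ is monotone on each visit, and $|Z'|\ge c\,\tau_I'$ for some $c>0$. By (8.2),
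$$t\,d(t)=O\Big(1+\sum_{i=1}^{k+1}|Z_i|\Big)\qquad\text{for }s_k\le t\le s_{k+1},\tag{8.6}$$
and here $k=O(\log t)$ by (8.5).

**Negative at $\alpha$, positive at $\beta$.** During a right visit $Z$ is non-decreasing. If it exceeded $h$, then $p$ would keep rising and the visit would never end. So $|Z_k|\le h$ for odd $k$, and by reflection for even $k\ge2$. By (8.6), $t\,d(t)=O(1+h\log t)$.

**Positive at $\alpha$, negative at $\beta$.** Consider a right visit $[s_k,s_{k+1}]$, and write $X=X_\beta$. Let $0<\underline b\le\overline b$ be the extreme values of $|a_j|$ among the best responses on the piece to the right of $\beta$. During the visit $Z$ is non-increasing. It is constant while $X<-\ell$, and $-\overline b\le Z'\le-\underline b$ while $X>\ell$.

Hence the total time with $X>\ell$ and $Z\ge-h$ is at most $(Z_k+h)/\underline b$. Since $X$ can increase only when $Z\ge-h$, throughout the visit
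$$X\le\ell+(1-\beta)(Z_k+h)/\underline b .$$
Once $Z<-h$, the function $X$ falls with speed $\beta$. From then on it spends at most $(1-\beta)(Z_k+h)/(\beta\underline b)$ units of time above $\ell$, and at most $2\ell/\beta$ units in $[-\ell,\ell]$. Together with $Z_{k+1}\le h$, this gives
$$|Z_{k+1}|\le\frac{\overline b}{\underline b}\cdot\frac{1-\beta}{\beta}\,\big(|Z_k|+h\big)+h+\frac{2K\ell}{\beta}.\tag{8.7}$$
The reflected inequality holds for left visits, with $1-\alpha$ in place of $\beta$, and with $\underline b,\overline b$ taken from the piece to the left of $\alpha$.

Suppose that the game is regular. Then $\overline b=\underline b$ on both sides, and two successive visits give
$$|Z_{k+2}|\le\theta|Z_k|+O(h),\qquad\theta=\frac{\alpha(1-\beta)}{\beta(1-\alpha)}<1 .$$
So $|Z_k|=O(\theta^{k/2}+h)$. By (8.6), $t\,d(t)=O(1+h\log t)$, which implies (8.1).

It remains to prove $d(t)\to0$ without regularity. Let $k$ be large and odd, with $Z_k>h$. After $s_k$, row 1 is played and $Z$ is constant until $X=-\ell$. This happens no later than $s_k/(1-\beta)$, because $D$ is constant meanwhile. Row 1 is then played for at least $(Z_k-h)/K$ further units of time, and this number is at most $s_k$. Hence, at some time between $s_k$ and $s_k+s_k/(1-\beta)$,
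$$X\ge-\ell+(1-\beta)(Z_k-h)/K .$$
But $X^+=o(t)$, since $\limsup p=\beta$. As $Z_k\ge-h$ for all odd $k$, we get $|Z_k|=o(s_k)$ along the odd indices. Reflection gives the same along the even ones.

By (8.5), $\sum_{i\le k}|Z_i|=o(s_k)$. By (8.7) and its reflection, also $|Z_{k+1}|=o(s_k)$. Now (8.6) gives $d(t)\to0$. ■
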